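# Provable Model-Parallel Principal Component Analysis in $\log\log(1/\gamma)$ Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-parallel Principal Component Analysis (PCA), $K$ workers jointly compute the top $K$ eigenvectors of a matrix. Each performs $T$ local matrix-vector products in each of $L$ communication rounds. We determine the optimal tradeoff between $T$ and $L$ when the workers' copies of the matrix agree to inverse-polynomial accuracy. For a relative eigengap $\gamma$, it is
$$T=\tilde\Theta\big(\gamma^{-1/(2-2^{1-L})}\big).$$
One round therefore costs $\gamma^{-1}$ products per worker, two rounds cost $\gamma^{-2/3}$, and three cost $\gamma^{-4/7}$. The Lanczos rate $\gamma^{-1/2}$ is reached after $(1+o(1))\log_2\log(1/\gamma)$ rounds and no earlier. Earlier noise-tolerant methods with this rate use about $\gamma^{-1/2}$ rounds. The upper bound comes from a parallel deflation scheme in which each worker broadcasts $O(1)$ vectors per round. The lower bound holds, for large $K$ and dimension, against all adaptive randomized protocols with unlimited messages.

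## 1 Introduction

The running time of a large eigenvector computation consists of local arithmetic and of waiting for other machines. Model-parallel PCA reduces the first part by spreading $K$ components over $K$ workers. The approach was popularized by EigenGame [2, 3]. Liao, Su and Kyrillidis [1] gave it a non-asymptotic theory through *parallel deflation*, in which workers deflate with their peers' unfinished estimates, take $T$ local steps, and repeat for $L$ rounds. Their ablation study shows that raising $T$ saves rounds but increases the total number of steps.

It is natural to ask how much of this tension is unavoidable. With $\gamma$ the relative gap after the $K$th eigenvalue, the known options are the following.

- **Synchronize at every step.** The accelerated noisy power method [6] needs only $\tilde O(\gamma^{-1/2})$ products per worker, but each product is followed by a round.
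- **Never synchronize.** One worker can do everything with $\tilde O(K\gamma^{-1/2})$ products [5, 7], which gives up the parallel speedup.
- **Impose a hierarchy.** Parallel deflation [1] permits any $T$, but runs for at least $K$ rounds.

**Our approach and contributions.** We show that the full speedup needs a doubly logarithmic number of rounds, and we find the price of using fewer. Write
$$\alpha_L=\frac1{2-2^{1-L}}=\frac12+\frac1{2^{L+1}-2}.$$

- We give an algorithm, *clipped deflation*, that uses $L$ rounds of $\tilde O(\gamma^{-\alpha_L})$ products per worker (Theorem 1). It needs no gaps among the top $K$ eigenvalues and does not need to know where $\lambda_K$ lies.
- We prove that no protocol has a smaller exponent (Theorem 2). For accuracy $1/\mathrm{poly}(d)$, the two bounds have the same factor $\log d$ and differ by $O(L^2\log^2(1/\gamma))$.
- We deduce the number of rounds needed for the Lanczos rate up to an additive constant (Corollary 1).

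### 1.1 Related Works

**Model-parallel approaches.** EigenGame has a rate for sequential play [2] and asymptotic convergence for parallel play [3]. Parallel deflation [1] has a nearly linear rate after a burn-in that grows with $K$, and was extended to low-rank regression in [4]. We take from [1] the architecture of local steps on a matrix deflated by peers' intermediate results.

**Krylov and filtering approaches.** Block Lanczos [5] and the accelerated noisy power method [6] achieve the rate $\gamma^{-1/2}$. Chebyshev filtering between orthogonalizations, with the degree limited by conditioning and with converged vectors locked, goes back to Rutishauser [9]. It is the closest ancestor of our algorithm. The $s$-step Lanczos method also trades synchronization for conditioning [10]. We borrow randomized eigenvalue counting [11] and the oversampled range finder [12]. To our knowledge, none of these works gives the doubly logarithmic schedule or a lower bound on the tradeoff.

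**Data-parallel approaches.** One-shot averaging [13] and local power iterations [14] use few rounds. There every machine carries all $K$ vectors, so the number of products per machine grows with $K$.

**Lower bounds.** Simchowitz, El Alaoui and Recht [8] proved that $\Omega(K\gamma^{-1/2}\log d)$ products are needed in total. We use their deformed Wigner model, Gaussian conditioning and truncated likelihoods, but their bound cannot detect the cost of a round. Our reduction to algorithms that only see inner products follows the lifting idea of [15]. Lemma 7 is inspired by the data-rate theorem of control theory [17]. Intermittent communication has been studied for convex optimization [16], and the exponent $\alpha_L$ also occurs in batched bandits [18].

## 2 Problem statement and background

Let $\Sigma\in\mathbb R^{d\times d}$ satisfy $0\preceq\Sigma\preceq I$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and top-$K$ eigenspace $E^\star$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\angle$ for the largest principal angle, and $x_+=\max\{x,0\}$. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c,C$ denote positive absolute constants.

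**Definition 1 (Instance).** A $(\kappa,\sigma)$-instance consists of such a $\Sigma$ with $\lambda_{K+1}\ge1/\kappa$, and one symmetric copy $\Sigma_k$ per worker with $\|\Sigma_k-\Sigma\|\le\sigma$. It has gap $\gamma$ if $\lambda_K\ge(1+\gamma)\lambda_{K+1}$.

**Definition 2 (Protocol).** An $(L,T)$-protocol runs for $L$ rounds. In each round, worker $k$ makes at most $T$ adaptive queries $x\mapsto\Sigma_kx$, and then all workers exchange messages. The output is a $K$-dimensional subspace $\hat E$. Randomization and all other computation are free.

**The role of $\sigma$.** The copies model quantized matrices or covariance estimates from different samples. Some imprecision is needed for the question to be meaningful. With identical copies and infinitely precise messages, the workers could pool their Krylov sequences once and recover block Lanczos through exponentially ill-conditioned combinations.

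**Polynomial filters.** Given $\Lambda>0$, an integer $J$ and $\xi\in(0,0.1]$, put $h=\pi/J$ and $a_j=\Lambda\cos(jh)$. For $1\le j\le J$ there is a polynomial $p_j:[-\Lambda,\Lambda]\to[0,1]$ of degree at most $n=\lceil CJ\log(1/\xi)\rceil\geq J$ with
$$p_j\le\xi\ \text{ on }[-\Lambda,a_j],\qquad p_j\ge1-\xi\ \text{ on }[a_{j-1},\Lambda].\tag{1}$$
To construct it, take the even $2\pi$-periodic ramp that falls from $5/6$ to $1/6$ on $[(j-1)h,jh]$. By Jackson's theorem it is within $1/6$ of a cosine polynomial of degree $O(J)$. Substitute $x=\Lambda\cos\phi$, and compose with $s\mapsto\mathbb P(\mathrm{Bin}(r,s)>r/2)$ for $r=O(\log(1/\xi))$.

## 3 The Clipped Deflation Algorithm

**Algorithm overview.** The workers share a level $\mu$ and a low-rank matrix $\Delta\approx(\Sigma-\mu)_+$. The deflated matrix $\Sigma-\Delta$ is thus $\Sigma$ with its spectrum clipped at $\mu$. Each round lowers $\mu$ in two phases.

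– *Local filtering:* each worker finds a threshold with $O(K)$ eigenvalues above it, and filters a few random vectors at that threshold.

– *Joint clipping:* a Rayleigh–Ritz step on the pooled vectors recovers the part of the matrix above the thresholds and adds it to $\Delta$.

The points $a_j$ are denser near the top of the spectrum. If $\mu$ exceeds $\lambda_{K+1}$ by a relative amount $\delta\le1$, their relative spacing near $\lambda_{K+1}$ is about $\sqrt\delta/J$. A round therefore replaces $\delta$ by about $\sqrt\delta/J$, and this recursion approaches $J^{-2}$ doubly exponentially fast.

> **Algorithm 1: Clipped Deflation**
>
> **Require:** number of workers $K$; block size $b$; resolution $\tau$; accuracy $\varepsilon$; number of rounds $R$.
>
> 1. Set $q=bK$, $\nu=\varepsilon/(80qR)$, $\xi=\nu/(10q\sqrt d)$, $J=\lceil16\pi\tau\rceil$, $\mu=1$ and $\Delta=0$.
> 2. Repeat Lines 3–5 for $R$ rounds, using the filters (1) with $\Lambda=\mu+2\varepsilon$.
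> 3. In parallel, each worker $k$ sets $A_k=\Sigma_k-\Delta$ and does the following.
>    - Draw its own independent $g_0,\dots,g_{4b}\sim\mathcal N(0,I)$.
>    - Let $j_k$ be the largest $j\in\{4,\dots,J\}$ with $\|p_j(A_k)g_0\|^2\le2q$, or $j_k=3$ if there is none.
>    - Broadcast $j_k$, $y_i=p_{j_k-2}(A_k)g_i$ and $z_i=A_ky_i$ for $1\le i\le4b$.
> 4. Collect the vectors into $Y,Z\in\mathbb R^{d\times4q}$. Let $Y_\nu$ be $Y$ with its singular values below $\nu$ set to zero, and let $\Pi$ project onto its range. Let $H$ be the symmetric part of $\Pi ZY_\nu^{+}$.
> 5. Set $\mu'=\max\{0,\max_ka_{j_k-3}\}$. If $\mu'<\mu$, update $\Delta\leftarrow\Delta+(H-\mu')_+$ and $\mu\leftarrow\mu'$.
> 6. Return $\mu$, $\Delta$ and the span $\hat E$ of the top $K$ eigenvectors of $\Delta$.

**Communication analysis.** Each worker broadcasts $8b$ vectors and one integer per round. All tests in Line 3 use the same Krylov sequence, so $T=(4b+1)(n+1)$ products suffice. The matrix $\Delta$ is stored in factored form. Applying it takes $O(dqR)$ operations, and Lines 4–5 take $O(dq^2)$.

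**Connection with parallel deflation.** In [1], worker $k$ removes one estimated eigenvector for each of its $k-1$ superiors, which creates a dependency chain of length $K$. Algorithm 1 orders spectral bands instead of workers. A whole band is removed in one round, however many eigenvalues it contains.

## 4 Convergence Guarantee and Matching Lower Bound

**Theorem 1.** *Let $\gamma\in(0,1/2]$, $L\ge1$ and $0<\varepsilon\le\gamma^2/(16\kappa)$. Let $L_0$ be the least nonnegative integer with $\gamma^{-L_0/2}\ge\kappa-1$. Run Algorithm 1 with $\tau=(2/\gamma)^{\alpha_L}$ and $R=L_0+L$, so that*
$$T=O\big(b\,\gamma^{-\alpha_L}\log(dqR/\varepsilon)\big).$$
*On any $(\kappa,\sigma)$-instance with $\sigma\le c\,\varepsilon^2/(q^4R^2T^2)$, with probability at least $1-CRe^{-cq}$,*
$$\mu\le(1+\gamma/2)\lambda_{K+1}\qquad\text{and}\qquad\|\Delta-(\Sigma-\mu)_+\|_F\le\varepsilon.\tag{2}$$
*If the instance has gap $\gamma$, then also $\sin\angle(\hat E,E^\star)\le4\kappa\varepsilon/\gamma$. All of this remains true if each broadcast vector is rounded with error at most $\sigma$.*

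Guarantee (2) assumes no gap and describes the whole spectrum above $\mu$, so it also yields every individual eigenvector there whose eigenvalue is separated. One can take $b=1$ as soon as $K\ge C\log (2R)$. We have $L_0=0$ for $\kappa\le2$, and $L_0=O(1)$ for $\kappa\le\mathrm{poly}(1/\gamma)$.

**Theorem 2.** *Let $0<\gamma\le c$ and $0<\sigma\le1$. Suppose that the positive integers $d,K,P,L,T$ satisfy*
$$K\ge\Big(\frac{\log d}{\gamma}\Big)^8,\qquad\log d\ge CL\log\frac1\gamma\,\log\frac{KP}\sigma,\tag{3}$$
$$T\le c\,\frac{\gamma^{-\alpha_L}\log d}{L^2\log^2(1/\gamma)}.\tag{4}$$
*Then there are random matrices $\Sigma,\Sigma_1,\dots,\Sigma_P$ such that, for every $(L,T)$-protocol with $P$ workers, the following holds with probability at least $0.9$. The matrices form a $(2,\sigma)$-instance with gap $\gamma$, and $\sin\angle(\hat E,E^\star)\ge0.9$.*

Let $T^\star(L)$ be the least $T$ for which some $(L,T)$-protocol with $K$ workers achieves $\sin\angle(\hat E,E^\star)\le1/2$, with probability $2/3$, on every $(2,\sigma)$-instance with gap $\gamma$.

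**Corollary 1.** *Let $\gamma\le c$ and $0<\sigma\le K^{-5}$, and assume (3) with $P=K$. Then*
$$\frac{c\,\gamma^{-\alpha_L}\log d}{L^2\log^2(1/\gamma)}\le T^\star(L)\le C\gamma^{-\alpha_L}\log d.$$
*Fix $p\ge1$, let $\gamma\to0$, and assume (3) for all $L\le\log_2\log(1/\gamma)$. The least $L$ with $L\,T^\star(L)\le\gamma^{-1/2}\log d\,\log^p(1/\gamma)$ is*
$$L=\log_2\frac{\log(1/\gamma)}{\log\log(1/\gamma)}+O_p(1).$$

*Proof.* For the first claim, use Theorem 2, and Theorem 1 with $b=1$ and $\varepsilon=\gamma^2/32$. The condition on $\sigma$ follows from (3). For the second, note that $\gamma^{-\alpha_L}=\gamma^{-1/2}(\log\frac1\gamma)^{s}$ with $s=\log\frac1\gamma\big/\big((2^{L+1}-2)\log\log\frac1\gamma\big)$. In the stated range of $L$, the budget is met if $s\le1/2$ and is exceeded if $s\ge p+3$. ∎

**Remark 1.** The hypotheses are compatible. For small $\gamma$ they hold with $K\approx\gamma^{-9}$, $\sigma=K^{-5}$ and $\log d\approx\log^3(1/\gamma)$. Some polynomial lower bound on $K$ is necessary, since one worker alone needs only $\tilde O(K\gamma^{-1/2})$ products. We have not optimized the exponent $8$.

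**Remark 2.** The perturbations in Theorem 2 are independent Gaussian matrices, fixed before the protocol starts. The number of workers enters only through $\log P$, so polynomially many extra workers do not change the exponent.

**Sketch of Proof.** Theorem 1 makes the recursion $\delta\mapsto\sqrt\delta/\tau$ precise. Clipping is 1-Lipschitz, so the errors of different rounds add and are never amplified.

For Theorem 2 we plant $L+1$ levels of spikes in a Wigner matrix, at distances from the spectral edge that follow the same recursion. We show that a round uncovers at most one level. A worker amplifies a spike of strength $\theta$ through a matrix polynomial $(I-\theta H)^{-1}$. If this polynomial were bounded on the current level, a Bernstein-type inequality would make it small on the later ones.

The difficulty is that it need not be bounded. The worker can use earlier messages as feedback to cancel the growth on the current level. We show that such cancellation requires information, which is available only along directions that have already been amplified (Lemma 7). A harmonic-measure argument then bounds the number of those directions (Lemma 8). Finally, the perturbations ensure that pooling gains only a polynomial factor (Lemma 5). The proofs are in Appendices A and B.

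## 5 Conclusion

With $L$ rounds, model-parallel PCA costs $\tilde\Theta(\gamma^{-\alpha_L})$ products per worker, and a form of parallel deflation attains this cost. Three questions remain open here: removing the factor $L^2\log^2(1/\gamma)$ between the bounds, proving Theorem 2 in polynomial rather than quasi-polynomial dimension, and finding the tradeoff when every product uses a fresh small mini-batch. Our results are theoretical, and we have not evaluated Algorithm 1 experimentally.

## A Missing Proof from Section 4: The Upper Bound

We begin with a standard perturbation tool.

**Lemma 1.** *If $A,B$ are symmetric and $f$ is $\beta$-Lipschitz on their spectra, then*
$$\|f(A)-f(B)\|_F\le\beta\min\Big\{\|A-B\|_F,\ \sqrt{\operatorname{rank}f(A)+\operatorname{rank}f(B)}\;\|A-B\|\Big\}.$$

*Proof.* Let $(s_i,u_i)$ and $(t_j,w_j)$ be the eigenpairs of $A$ and $B$. Then $\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(s_i)-f(t_j))^2(u_i^\top w_j)^2$. Each term is at most $\beta^2(u_i^\top(A-B)w_j)^2$, and it vanishes when $f(s_i)=f(t_j)=0$. Summing gives both bounds. ∎

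### A.1 Proof of Theorem 1

Write $\lambda=\lambda_{K+1}$. The next lemma, proved in A.2, describes one round.

**Lemma 2.** *Suppose a round starts with $0\le\mu\le1$ and $\|\Delta-(\Sigma-\mu)_+\|_F\le\varepsilon$. Put $A=\Sigma-\Delta$ and $x=\mu/\lambda-1$. With probability at least $1-Ce^{-cq}$:*

*(a) if $x>0$, then $\dfrac{\mu'}\lambda-1\le\dfrac{\max\{x,\sqrt x\}}{2\tau}+\dfrac1{2\tau^2}$;*

*(b) if $\mu'<\mu$, then $\|(H-\mu')_+-(A-\mu')_+\|_F\le\varepsilon/R$.*

The error $\|\Delta-(\Sigma-\mu)_+\|_F$ equals $\|A-\min(\Sigma,\mu)\|_F$ and is initially zero. By (b), an update replaces $A$ by $\min(A,\mu')$ up to an error $\varepsilon/R$. Since $\mu'<\mu$, Lemma 1 gives
$$\|\min(A,\mu')-\min(\Sigma,\mu')\|_F\le\|A-\min(\Sigma,\mu)\|_F.$$
The error after $\ell$ rounds is therefore at most $\ell\varepsilon/R$, and Lemma 2 applies in every round.

Define $\delta_0=\tau^{L_0}$ and $\delta_{\ell+1}=\max\{\delta_\ell,\sqrt{\delta_\ell}\}/\tau$. Then $\delta_\ell\ge\tau^{-2}$ for all $\ell$. Initially $x\le\kappa-1\le\delta_0$, because $\tau\ge\gamma^{-1/2}$. As $\mu$ never increases, (a) and induction give $x\le\delta_\ell$ after $\ell$ rounds. Now $\delta_{L_0}=1$ and $\delta_{L_0+L}=\tau^{-1/\alpha_L}=\gamma/2$, which proves (2).

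If the instance has gap $\gamma$, then $(\Sigma-\mu)_+$ has top eigenspace $E^\star$, with eigengap $\lambda_K-\max\{\mu,\lambda\}\ge\gamma/(2\kappa)$. The Davis–Kahan theorem bounds the sine by $2\varepsilon$ divided by this gap. ∎

### A.2 Proof of Lemma 2

We use $O(q)$ events, each failing with probability at most $Ce^{-cq}$. They are $\chi^2$ tail bounds and the Gaussian concentration bound $\|Bg\|\le2\sqrt q\,\|B\|_F$ for a fixed matrix $B$.

Since $\sigma\le\varepsilon$, the spectra of $A$ and $A_k$ lie in $[-\Lambda,\Lambda]$, and $\lambda_{K+1}(A_k)\le\lambda+2\varepsilon$.

**The test.** The projection of $g_0$ on the top $K$ eigenvectors of $A_k$ has squared norm at most $1.5q$. Its projection on the top $3q$ eigenvectors, if $3q\le d$, has squared norm at least $2.5q$. Also $\xi^2\|g_0\|^2\le q/2$. By (1) we obtain:

1. every $j$ with $a_j\ge\lambda+2\varepsilon$ passes the test;
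2. if $j$ passes, then $A_k$ has fewer than $3q$ eigenvalues in $[a_{j-1},\Lambda]$.

**Part (a).** Write $\lambda+2\varepsilon=\Lambda\cos\phi$ with $\phi\in[0,\pi/2]$. Property 1 gives $j_k\ge\lfloor\phi/h\rfloor$, so $(j_k-3)h\ge(\phi-4h)_+$. Using $4\varepsilon\le\lambda$,
$$\mu'\le\lambda+2\varepsilon+4h\Lambda\sin\phi\le\lambda+2\varepsilon+4h\lambda\sqrt{x(x+3)}.$$
The claim follows from $h\le1/(16\tau)$ and $2\varepsilon/\lambda\le\gamma^2/8\le1/(2\tau^2)$.

**Part (b).** Condition on the test vectors. If $\mu'<\mu$, then every $j_k\ge4$, so every $j_k$ passed the test. Consecutive $a_j$ differ by at least $\Lambda(1-\cos h)\ge\sigma$. By property 2, both $A$ and $A_k$ have fewer than $3q$ eigenvalues in $[a_{j_k-2},\Lambda]$.

Let $f_k$ be $(p_{j_k-2}-\xi)/(1-2\xi)$ truncated to $[0,1]$. It vanishes on $[-\Lambda,a_{j_k-2}]$, equals $1$ on $[\mu',\Lambda]$, and is within $\xi$ of $p_{j_k-2}$. By Markov's inequality for polynomials and $\Lambda\ge2\varepsilon$, it is $(T^2/\varepsilon)$-Lipschitz. Lemma 1 gives
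$$\|p_{j_k-2}(A_k)-f_k(A)\|_F\le\xi\sqrt d+\sqrt{6q}\,T^2\sigma/\varepsilon.$$
Moreover $\|p_{j_k-2}(A_k)\|_F\le2\sqrt q$, so $\|y_i\|\le4q$.

Let $\bar Y$ be the matrix with columns $f_k(A)g_i$. Including the rounding errors, the bound on $\sigma$ yields
$$\|Y-\bar Y\|\le4q\big(\xi\sqrt d+\sqrt{6q}\,T^2\sigma/\varepsilon\big)+2\sqrt q\,\sigma\le\nu,\qquad\|Z-AY\|\le14q^{3/2}\sigma\le\nu^2.$$
Since $YY_\nu^+=\Pi$ and $\|Y_\nu^+\|\le1/\nu$, we get $\|H-\Pi A\Pi\|\le\nu$.

In an eigenbasis of $A$, the rows of $\bar Y$ are independent, and fewer than $3q$ of them are nonzero. Let $u$ be a basis vector with eigenvalue at least $\mu'$. Its row is standard Gaussian in $\mathbb R^{4q}$. The component $r$ of this row orthogonal to all other rows is Gaussian in at least $q$ dimensions, so $\|r\|\ge1$. Then $u=\bar Yr/\|r\|^2$, and
$$\|(I-\Pi)u\|\le\|(I-\Pi)Y\|+\|Y-\bar Y\|\le2\nu.$$

Let $\Pi_0$ project onto all such $u$, so that $\|(I-\Pi)\Pi_0\|\le2\nu\sqrt{3q}$. Put $\Pi'=\Pi_0+\Pi_0^\perp\Pi\,\Pi_0^\perp$. Then $\Pi-\Pi'=(\Pi-I)\Pi_0+\Pi_0(\Pi-I)\Pi_0^\perp$ has norm at most $7\nu\sqrt q$. As $\|A\|\le2$,
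$$\|H-\Pi'A\Pi'\|\le29\nu\sqrt q.$$
The matrix $\Pi'A\Pi'$ is block diagonal. It equals $A$ on the range of $\Pi_0$, and it is at most $\mu'$ on the complement because $\mu'\ge0$. Hence $(\Pi'A\Pi'-\mu')_+=(A-\mu')_+$. Lemma 1, with total rank at most $7q$, bounds the error in (b) by $29\sqrt7\,q\nu\le\varepsilon/R$. ∎

## B Missing Proof from Section 4: The Lower Bound

Symbols internal to Algorithm 1 are reused here with new meanings. A GOE matrix $W$ is symmetric with independent centered Gaussian entries, of variance $1/d$ off the diagonal and $2/d$ on it. We use two published facts.

- **(G1)** $\mathbb P(\|W\|>2+t)\le2e^{-dt^2/4}$ [20].
- **(G2)** Let $u,v$ be fixed unit vectors, and let $z=\theta+1/\theta\in[2+d^{-1/10},4]$ with $\theta>1$. For large $d$, with probability at least $1-d^{-10}$, we have $|u^\top(z-W)^{-1}v-u^\top v/\theta|\le d^{-1/4}$. This is a special case of [19, Theorem 2.3 and Remark 2.4].

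The *noisy oracle* $\mathcal O(B,s)$ answers a unit query $x$ with $Bx+sg$, where $g\sim\mathcal N(0,I/d)$ is fresh. The *overlap* of an orthonormal frame $U$ with a subspace $S$ is $\operatorname{ov}(U,S)=\sqrt d\,\|U^\top\Pi_S\|$. The overlap with a vector is the overlap with its span.

### B.1 Proof of Theorem 2

**The instance.** Put $\tau=(50\gamma)^{-\alpha_L}$, $\delta_0=1$ and $\delta_r=\sqrt{\delta_{r-1}}/\tau$, so that $\delta_L=50\gamma$. A *spike at position $t$* has strength $\theta=e^{\sqrt t}$.

For $1\le r\le L$, take a smallest geometric grid of $[\delta_r,\delta_{r-1}]$ that contains both endpoints and has ratio at most $1+T^{-4}$. *Level $r$* has a cluster of $m=\lceil T^2\log d\rceil$ spikes at each grid point. These levels use at most
$$m\big(2T^4\log(1/\gamma)+2L\big)\le8T^6\log^2d<K$$
spikes. Level $L+1$ consists of the rest of the $K$ spikes, all at position $\delta_L$.

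Let $\Theta$ be the diagonal matrix of strengths, let $U$ be a uniformly random $d\times K$ orthonormal frame, and put $D=U\Theta U^\top$. Subscripts such as $U_{>r}$ and $D_{>r}$ select levels. With independent GOE matrices $W,W_1,\dots,W_P$, set
$$\Sigma=\frac{W+D+10I}{15},\qquad\Sigma_k=\Sigma+\frac{\sigma W_k}{15}.$$

Define
$$N=\frac{100KPLT}\sigma,\qquad\rho=\frac{10^{-5}}{L\log(1/\gamma)},\qquad M_1=N^2,\qquad M_{r+1}=N^{10}d^{8\rho}M_r.$$
Since $\gamma\le c$, the number $N$ exceeds any required absolute constant. As $L,T\le K$, conditions (3) and (4) imply
$$\frac T\tau\le\rho^2\log d,\qquad\log(N^3M_{L+1})\le\frac{\log d}{4000\log(1/\gamma)}.\tag{5}$$
In particular $K$, $1/\gamma$ and $N^3M_{L+1}$ are all at most $d^{1/20}$.

We need four lemmas, proved in B.2 and B.3.

**Lemma 3 (Spectrum).** *Let $u$ be the first column of $U_{L+1}$, let $z=2\cosh\sqrt{\delta_L}$, and let $w=(z-W)^{-1}u$. With probability at least $0.99$, the matrices form a $(2,\sigma)$-instance with gap $\gamma$, and*
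$$\|(z-W)^{-1}\|\le1/\gamma,\qquad\|w\|\ge1/6,\qquad\operatorname{dist}(w,E^\star)\le10^{-3}.$$

**Lemma 4 (Simulation).** *Let $B$ be symmetric and $W$ an independent GOE matrix. The answers to adaptive orthonormal queries to $B+sW$ can be simulated exactly, without knowing $B$, by making the same queries to $\mathcal O(B,s)$.*

**Lemma 5 (Pooling).** *Condition on $U_{\le r}$. Suppose an algorithm makes at most $N$ queries to $\mathcal O(D_{>r},s)$, where $s\ge1/N$, and outputs a subspace $S$ of dimension at most $N$. For every $M\ge1$,*
$$\mathbb P\big(\text{all queries have overlap at most }M\text{ with }U_{>r},\text{ and }\operatorname{ov}(U_{>r},S)>N^3M\big)\le1/N.$$

**Lemma 6 (One worker).** *Let $1\le r\le L$ and $M=M_r$. Suppose a history $\mathcal H$ determines a subspace $S^-$ of dimension at most $N-T$. Suppose the law of $U_{\ge r}$ given $\mathcal H$ is invariant under all orthogonal maps fixing $S^-$ pointwise. Let a worker who knows $\mathcal H$ make at most $T$ adaptive orthonormal queries to $\mathcal O(D_{\ge r},1)$, with span $X$. Then*
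$$\mathbb P\big(\operatorname{ov}(U_{\ge r},S^-)\le M/2\ \text{ and }\ \operatorname{ov}(U_{>r},X)>N^2d^{8\rho}M\big)\le1/N.$$

**Two simulators.** By linearity we may assume that each worker's queries, over all rounds, are orthonormal. Lemma 4 gives two ways to generate the joint law of $U$ and the transcript.

*Simulator I* draws $W$ itself. It uses $\mathcal O(D,\sigma)$ to simulate products with $W+D+\sigma W_k$, separately for each $k$.

*Simulator II* draws the $W_k$ itself. It processes the rounds in order and, within a round, the workers one at a time. It orthonormalizes each query against all earlier queries of all workers, skipping dependent ones. It then uses $\mathcal O(D,1)$ to simulate products with $W+D$.

Given $U_{\le r}$, either simulator needs only the corresponding oracle for $D_{>r}$.

Let $X_r$ be the span of all queries made before round $r$. Let $\mathcal H_r$ consist of $U_{<r}$ and the state of Simulator II before round $r$. Let $S_r$ be the span of $U_{<r}$, $X_r$ and that simulator's oracle answers so far. Define the event
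$$\mathcal E_r=\{\operatorname{ov}(U_{\ge r},S_r)\le M_r/2\}.$$
Since $S_1=\{0\}$, the event $\mathcal E_1$ always holds.

**One round.** We claim that $\mathbb P(\mathcal E_r\setminus\mathcal E_{r+1})\le(P+2)/N$.

An orthogonal map fixing $S_r$ pointwise preserves the law of $U_{\ge r}$ given $U_{<r}$. It also preserves the Gaussian likelihood of the past answers. So Lemma 6 applies with $\mathcal H=\mathcal H_r$ and $S^-=S_r$.

Given $U$ and $\mathcal H_r$, the law of worker $k$'s queries in round $r$ does not depend on the order in which the workers are processed. To analyze worker $k$ we may therefore process it first. Its queries lie in the orthogonal sum $X_r\oplus X$, with $X$ as in Lemma 6. Take a union bound over the workers. On $\mathcal E_r$, except with probability $P/N$, every query in rounds $1,\dots,r$ has overlap at most $M'=N^3d^{8\rho}M_r$ with $U_{>r}$.

Apply Lemma 5 to Simulator I, stopped after round $r$, with output $X_{r+1}$. Except with further probability $1/N$, we get $\operatorname{ov}(U_{>r},X_{r+1})\le N^3M'$. The exceptional event depends only on $U$ and the transcript, so it has the same probability under Simulator II.

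All oracle queries of Simulator II so far lie in $X_{r+1}$. Apply Lemma 5 to that simulator, with output $S_{r+1}$. Except with further probability $1/N$, we get $\operatorname{ov}(U_{>r},S_{r+1})\le N^6M'\le M_{r+1}/2$. This proves the claim.

**The output.** Except with probability $L(P+2)/N$, all queries have overlap at most $M_{L+1}$ with $U_{L+1}$. Simulator I knows $W$, so it can output $(z-W)^{-1}\hat E$. By Lemma 5, except with further probability $1/N$, this subspace has overlap at most $d^{1/20}$ with $U_{L+1}$. On the event of Lemma 3, every unit $v\in\hat E$ then satisfies
$$|v^\top w|=|u^\top(z-W)^{-1}v|\le\gamma^{-1}d^{1/20-1/2}\le10^{-3}.$$
The projection of $w$ on $E^\star$ thus has norm at least $0.16$, and its component in $\hat E$ has norm at most $0.002$. Hence $\sin\angle(\hat E,E^\star)\ge0.9$. The total failure probability is at most $0.01+4LP/N\le0.1$. ∎

### B.2 Proofs of Lemmas 3, 4 and 5

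*Proof of Lemma 3.* Write $\delta=\delta_L$ and $z_0=2+\delta/2$. By (G1) and (G2), with probability $0.99$ we have $\|W\|\le2+\delta/4$, all $\|W_k\|\le3$, and the estimate (G2) for all pairs of columns of $U$ at both $z_0$ and $z$. Then $I/2\preceq\Sigma\preceq I$ and $\|\Sigma_k-\Sigma\|\le\sigma$. Since $D$ has rank $K$, also $\lambda_{K+1}(W+D)\le2+\delta/4$.

We have $z_0=\theta_0+1/\theta_0$ with $1<\theta_0\le e^{\sqrt{\delta/2}}$. Therefore
$$U^\top(z_0-W)^{-1}U\succeq\big(e^{-\sqrt{\delta/2}}-Kd^{-1/4}\big)I\succ e^{-\sqrt\delta}I\succeq\Theta^{-1}.$$
So $(z_0-W)^{-1/2}D(z_0-W)^{-1/2}$ has $K$ eigenvalues above $1$. By Sylvester's law of inertia, $\lambda_K(W+D)>z_0$. This gives $\lambda_K/\lambda_{K+1}\ge(12+\delta/2)/(12+\delta/4)\ge1+\gamma$.

Since $2+\delta\le z\le3.1$, the bounds on $\|(z-W)^{-1}\|$ and $\|w\|$ follow. By (G2),
$$\|(W+D-z)w\|=\|U\Theta U^\top(z-W)^{-1}u-u\|\le3\sqrt K\,d^{-1/4}.$$
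All eigenvalues of $W+D$ after the $K$th lie at least $3\delta/4$ below $z$. Hence $\operatorname{dist}(w,E^\star)\le4\sqrt Kd^{-1/4}/\delta\le10^{-3}$. ∎

*Proof of Lemma 4.* This is the conditioning argument of [8]. Let $\Pi$ project onto the orthogonal complement of the earlier queries $x_1,\dots,x_{t-1}$, whose answers were $y_1,\dots,y_{t-1}$. By orthogonal invariance and induction, given the past, $\Pi W\Pi$ is distributed as the compression of a fresh GOE matrix. The remaining components of $y_t$ are fixed by symmetry. So if $v_t$ is the oracle's answer and $\zeta_t\sim\mathcal N(0,1/d)$ is independent, then
$$y_t=\sum_{i<t}(x_t^\top y_i)x_i+\Pi v_t+s\zeta_tx_t$$
has the correct conditional law. ∎

*Proof of Lemma 5.* Let $\mathbb P_0$ be the law when the oracle returns pure noise, and let $\prod_t\ell_t$ be the likelihood ratio. Given $U$ and the past,
$$\mathbb E_0\,\ell_t^2=\exp\big(d\|D_{>r}x_t\|^2/s^2\big).$$
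This is at most $\exp(9M^2N^2)$ when $x_t$ has overlap at most $M$. Restricted to the event that all queries have such overlap, the likelihood ratio therefore has second moment at most $\exp(9M^2N^3)$.

Under $\mathbb P_0$, the output $S$ is independent of $U_{>r}$, whose columns are uniform on a sphere of dimension at least $d/2$. Overlap above $N^3M$ forces one of at most $N^2$ inner products between basis vectors to exceed $N^2M/\sqrt d$ in absolute value. This has probability at most $2N^2\exp(-N^4M^2/4)$. Cauchy–Schwarz and $N\ge100$ finish the proof. ∎

### B.3 Proof of Lemma 6

From now on $U,\Theta,D$ refer only to the levels $\ge r$. We pad the queries to exactly $T$.

**Step 1: The worker sees only inner products.** Let $O$ be an independent uniformly random orthogonal map fixing $S^-$ pointwise. By invariance, we may let the worker face $ODO^\top$. Write its queries and answers as $Ox_t$ and $Ov_t$. Then $v_t=Dx_t+g_t$ with independent $g_t\sim\mathcal N(0,I/d)$, and we must bound the overlap of $U_{>r}$ with the span of the $x_t$.

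We reveal $O$ only where it is needed. Before step $t$ it is known on $S^-+\operatorname{span}\{x_i,v_i:i<t\}$ and is conditionally uniform on the complement. If the next query has a new direction, the preimage of that direction is uniform in the complement. We generate it by Gram–Schmidt from an independent Gaussian vector $h_t$. The image of the new direction in $v_t$ is likewise uniform, and we generate it from randomness given to the worker.

Let $S$ be an orthonormal basis of $S^-+\operatorname{span}\{h_1,\dots,h_T\}$. Collect the vectors $x_t,v_t,g_t$ into matrices $X,V,G$. By induction, everything the worker sees is a function of $\mathcal H$, the $h_i$, its own randomness, and the entries of $S^\top V$ and $V^\top V$ produced so far. Moreover
$$V=DX+G,\qquad X=VH+SF,\qquad X^\top X=I.\tag{6}$$
Here $H$ is strictly upper triangular, and column $t$ of $H$ and of $F$ is a function of those same data for $v_1,\dots,v_{t-1}$.

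The part of $S$ orthogonal to $S^-$ is uniformly random, with expected squared overlap at most $2KT\le N$. So if $\operatorname{ov}(U,S^-)\le M/2$, then except with probability $4N/M^2\le N^{-2}$,
$$\Psi:=U^\top S\quad\text{satisfies}\quad\|\Psi\|\le M/\sqrt d.$$
Fix $\mathcal H$, $U$, the $h_i$ and the worker's randomness so that this holds. Only $G$ remains random.

**Step 2: A linear recursion.** Let $R=(I-\Psi^\top\Psi)^{1/2}$. Then $S'=(S-U\Psi)R^{-1}$ is an orthonormal frame orthogonal to $U$. Let $\Pi$ project onto the complement of $U$ and $S'$. The matrices
$$\Xi=U^\top G,\qquad G'=S'^\top G,\qquad\Omega=G^\top\Pi G$$
are independent. We have $\mathbb E\|\Xi\|_F^2,\ \mathbb E\|G'\|_F^2\le NT/d$ and $\mathbb E\|\Omega-I\|_F^2\le3T^2/d$. By Markov's inequality, the event
$$\mathcal G=\big\{\|\Xi\|_F\le M/\sqrt d,\ \ \|G'\|_F\le M/\sqrt d,\ \ \|\Omega-I\|\le1/(2T)\big\}$$
fails with probability at most $N^{-2}$.

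Since $\Pi X=\Pi GH$, we have $H^\top\Omega H\preceq I$. On $\mathcal G$ this and (6) give
$$\|H\|\le1+1/T,\qquad\|V\|\le e+\sqrt2\le5,\qquad\|F\|=\|X-VH\|\le11.$$
By (6), the matrix $B=U^\top V$ satisfies $B=\Theta(BH+\Psi F)+\Xi$. Define
$$Q(t)=(I-e^{\sqrt t}H)^{-1}.$$
For any block $j$ of rows whose spikes are at position $t$, we obtain
$$B_j=(\Xi_j+e^{\sqrt t}\,\Psi_jF)\,Q(t),\qquad\|\Xi_j+e^{\sqrt t}\,\Psi_jF\|\le32M/\sqrt d\ \text{ on }\mathcal G.\tag{7}$$

**Step 3: Bounding the amplification.** Let $s_1(t)\ge\dots\ge s_T(t)$ be the singular values of $Q(t)$, and put
$$k(t)=\#\{i:s_i(t)>d^{1/4}\},\qquad\psi(t)=\frac12\sum_i\log\big(1+s_i(t)^2/d^2\big).$$
The next two lemmas are proved in B.4 and B.5.

**Lemma 7 (Limited feedback).** *On $\mathcal G$, except with probability $N^{-2}$, every grid point $t$ of level $r$ satisfies*
$$\psi(t)\le13\,k(t)\log M+6.\tag{8}$$

**Lemma 8 (Small amplification near the edge).** *If $H$ is strictly upper triangular, $\|H\|\le1+1/T$, and (8) holds at all grid points of level $r$, then $\|Q(t)\|\le CTd^{8\rho}$ for $0<t\le\delta_r$.*

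Each column $u$ of $U_{>r}$ has a position $t\le\delta_r$, and $u^\top X=e^{-\sqrt t}(u^\top V-u^\top G)$. By (7) and Lemma 8, $\|u^\top X\|\le CTd^{8\rho}M/\sqrt d$. Summing squares over at most $K$ columns gives $\operatorname{ov}(U_{>r},X)\le N^2d^{8\rho}M$. The exceptional probability is at most $3N^{-2}\le1/N$. ∎

### B.4 Proof of Lemma 7

Fix a cluster $j$ of $m$ spikes at position $t$. We compare the true process with processes in which the worker learns nothing about $\Xi_j$.

**The true density.** Put $\Psi'=R^{-1}\Psi^\top$, so that $\|\Psi'\|\le2M/\sqrt d$. The worker's data are $Y=R^{-1}S^\top V$ and $\Gamma=V^\top V$, and
$$B=\Theta(BH+\Psi F)+\Xi,\qquad Y=\Psi'B+G',\qquad\Gamma=B^\top B+G'^\top G'+\Omega.\tag{9}$$
Extend the rule that computes $(H,F)$ column by column from $(Y,\Gamma)$ by zero outside its domain.

Order the variables by column, and within a column as $B$, then $Y$, then the upper triangle of $\Gamma$. In (9), each variable equals its own noise variable plus a function of earlier variables. The map from $(\Xi,G',\Omega)$ to $(B,Y,\Gamma)$ is therefore a bijection preserving Lebesgue measure. The density of $(B,Y,\Gamma)$ is
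$$p=\varphi(\Xi)\,\varphi(G')\,w(\Omega),$$
with the arguments read off from (9). Here $\varphi(A)\propto e^{-d\|A\|_F^2/2}$, and $w(A)\propto(\det A)^{(d'-T-1)/2}e^{-d\operatorname{tr}A/2}$ is the Wishart density with $d'=\operatorname{rank}\Pi$.

**Blind processes.** Fix deterministic matrices $\hat B\in\mathbb R^{m\times T}$ and $\hat\Gamma$. In the equation for $Y$, replace the block $B_j$ by $\hat B$. Replace the last equation by $\Gamma=\hat\Gamma+\Omega$. The modified process is triangular in the same sense. At the same point $(B,Y,\Gamma)$, and with $\Xi,G'$ still read off from (9), its density is
$$\hat p=\varphi(\Xi)\,\varphi\big(G'+\Psi_j'(B_j-\hat B)\big)\,w(\Gamma-\hat\Gamma),$$
where $\Psi_j'$ consists of the columns of $\Psi'$ belonging to the cluster.

Under $\hat p$, the pair $(H,F)$ is independent of $\Xi_j$, while the identity in (7) still holds. Condition on $(H,F)$. The event $\|B_j\|\le5$ confines each row of $\Xi_j$, along the $i$th left singular vector of $Q(t)$, to an interval of length $10/s_i(t)$. These $mT$ constraints are independent, and each holds with probability at most $\min\{1,d/s_i(t)\}$. Writing $\psi^+=\sum_i(\log(s_i(t)/d))_+$, we get
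$$\hat{\mathbb P}\big(\|B_j\|\le5,\ \psi^+>a\big)\le e^{-ma}\qquad(a>0).\tag{10}$$

**Comparison.** Suppose $\mathcal G$ holds, $\|B_j-\hat B\|_F\le M^{-2}$, and $\hat\Gamma$ is within $d^{-2}$ of $B^\top B+G'^\top G'$ entrywise.

The shift $E=\Psi_j'(B_j-\hat B)$ has $\|E\|_F\le2/(M\sqrt d)$. It changes $\log\varphi(G')$ by at most $d\|G'\|_F\|E\|_F+d\|E\|_F^2/2\le3$. The gradient of $\log w$ has spectral norm at most $3d$ on $\{A\succeq I/4\}$, so $\log w$ changes by at most $3T^2/d\le1$. Thus $p\le e^4\hat p$ at such points.

**Counting.** Suppose $\mathcal G$ holds and $k(t)=k$. By (7), the matrix $B_j$ is within Frobenius distance $32\sqrt T\,Md^{-1/4}\le M^{-2}/2$ of its best rank-$k$ approximation. Factor that approximation into an $m\times k$ matrix of norm at most $5$ and a $k\times T$ matrix of norm at most $1$. Round the entries of both factors to multiples of $M^{-5}$. Since $T\le m\le M$, this adds an error of at most $7M^{-4}\le M^{-2}/2$.

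So a valid $\hat B$ lies in a fixed set of size at most $(11M^5)^{k(m+T)}\le M^{12km}$. The entries of $B^\top B+G'^\top G'$ are at most $26$ in absolute value, so a valid $\hat\Gamma$ lies in a fixed set of size at most $(53d^2)^{T^2}\le e^{3m}$.

On $\mathcal G$ we have $\|B_j\|\le5$. Summing (10) over all pairs $(\hat B,\hat\Gamma)$ gives
$$\mathbb P\big(\mathcal G,\ k(t)=k,\ \psi^+>12k\log M+5\big)\le e^{4-2m}\le e^4d^{-2}.$$
Finally $\psi(t)\le\psi^++k(t)+1$. A union bound over $0\le k\le T$ and at most $K$ clusters proves the lemma. ∎

### B.5 Proof of Lemma 8

Write $y=\log d$, $\ell=\log(1/\gamma)$, $\delta=\delta_{r-1}$ and $\delta'=\delta_r$. By (5), $\log(2T)\le y/16$.

**Step 1: A subharmonic inequality.** For $|\theta|\le1$ we have $\|(I-\theta H)^{-1}\|\le\sum_{i<T}\|H\|^i\le2T$. Since $\det(I-\theta H)=1$, every minor of the inverse is, up to sign, a complementary minor of $I-\theta H$. The exterior power $\wedge^k(I-\theta H)^{-1}$ is therefore a matrix polynomial of degree at most $T$. By the maximum principle, its norm is at most $(2T)^k|\theta|^T$ for $|\theta|\ge1$. Hence
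$$f_k(\zeta):=\log\|\wedge^kQ(\zeta)\|=\sum_{i\le k}\log s_i(\zeta)$$
is subharmonic on $\mathbb C\setminus(-\infty,0]$ and satisfies
$$f_k(\zeta)\le k\log(2T)+T\operatorname{Re}\sqrt\zeta.\tag{11}$$
Put $\bar\psi(s)=\psi(s)$ for $0<s\le\delta$, and $\bar\psi(s)=T\sqrt s$ for $s>\delta$. Then $f_k(s)\le ky+\bar\psi(s)$ for all $s>0$.

Let $0<t\le a/2$. The map $\zeta\mapsto\sqrt{\zeta/(a-\zeta)}$ sends $\mathbb C\setminus\big((-\infty,0]\cup[a,\infty)\big)$ conformally onto the right half-plane. Pulling back the Poisson kernel, the harmonic measure of the slit $[a,\infty)$ seen from $t$ has density
$$\omega(s)=\frac{\sqrt{t(a-t)}}{\pi(s-t)\sqrt{s(s-a)}}\le\frac{\sqrt{ta}}{s^{3/2}\sqrt{s-a}}.\tag{12}$$
Its total mass is $\frac2\pi\arcsin\sqrt{t/a}\le\sqrt{t/a}$.

In the half-plane, (11) allows $f_k$ to grow only near the two boundary points $\pm i$, and at most like the inverse square root of the distance. By the Phragmén–Lindelöf principle, $f_k$ is bounded by the Poisson integral of its boundary bounds:
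$$f_k(t)\le k\log(2T)+ky\sqrt{t/a}+I(t,a),\qquad I(t,a):=\int_a^\infty\bar\psi(s)\,\omega(s)\,ds.\tag{13}$$

**Step 2: From the grid to the integral.** Let $\beta\ge0$ be the least number such that $\psi(s)\le\beta s+7$ at all grid points $s$ of level $r$.

By (11), $0\le\psi\le2T$ on $[0,1]$. Also
$$e^{2\psi(s)}=\det\big((I-\theta H)^\top(I-\theta H)+d^{-2}I\big),\qquad\theta=e^{\sqrt s},$$
is a polynomial of degree at most $2T$ in $\theta$. So $\psi$ has at most $2T$ monotone pieces on $[0,1]$, and its total variation there is at most $4T^2$.

On each grid cell, $\psi(s)$ is at most $\beta s+7$ plus its oscillation on that cell. By (12), each cell has harmonic measure at most $2T^{-2}$. The oscillations therefore contribute at most $8$ to $I(t,a)$.

For $a\ge\max\{2t,\delta'\}$, put $a'=\max\{a,\delta\}$. Then
$$\int_a^{a'}\frac{ds}{\sqrt{s(s-a)}}\le\log\frac{4a'}a\le\ell,\qquad\int_{a'}^\infty\frac{ds}{s\sqrt{s-a}}\le\frac\pi{\sqrt\delta}.$$
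Together with (12), these estimates give
$$I(t,a)\le\sqrt{ta}\,\big(\beta\ell+\pi T/\sqrt\delta\big)+15.\tag{14}$$

**Step 3: Bounding $\beta$.** Let $t$ be a grid point. Apply (13) with $a=256t$ and $k=k(t)$. Since $f_k(t)\ge ky/4$, we get $k(t)\le8I(t,256t)/y$. By (5), $104\log M/y\le1/(32\ell)$. So (8) and (14) give
$$\psi(t)\le\frac{I(t,256t)}{32\ell}+6\le\frac t{2\ell}\big(\beta\ell+\pi T/\sqrt\delta\big)+7.$$
This holds at every grid point. The minimality of $\beta$ now yields $\beta\ell\le\pi T/\sqrt\delta$.

**Step 4: Conclusion.** For $0<t\le\delta'$, apply (13) and (14) with $k=1$ and $a=\delta'/\rho^2$. Using $\delta'/\sqrt\delta=1/\tau$ and (5),
$$\log\|Q(t)\|\le\log(2T)+\rho y+\frac{2\pi T}{\rho\tau}+15\le\log(2T)+8\rho y+15.$$
This is the claimed bound. ∎
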